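\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\R{{\mathbb{R}}}
\def\U{{\mathcal{U}}}
\def\Rel{{\mathcal{R}}}
\def\D{{\mathcal{D}}}
\def\W{{\mathcal{W}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{assmp}{Assumption}[section]
\numberwithin{equation}{section}

\title{Recursive Variational Problems without Convexity: A Lyapunov Theorem and Its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that recursive integral functionals mark the exact limit of existence theory without convexity. First, Lyapunov's convexity theorem holds for functionals with a common endogenous discount factor. This yields optimal arcs for nonconvex recursive problems with an infinite horizon in any separable Banach space. Our main result is the converse. Consider an accessible analytic control system of dimension at least three whose velocity set does not lie on a line. Optimal arcs exist over short horizons for all compact control constraints and all continuous terminal costs if and only if, after a local change of coordinates, the state is a vector of recursive integral functionals with one discount factor, whose rate is affine in the state.
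\end{abstract}

\section{Introduction}
In Uzawa's model \cite{uz68}, the rate at which the future is discounted depends on the program being evaluated. The criterion is a recursive integral functional
$$
\int_0^\infty L(t,x(t),u(t))\exp\left(\int_0^tf(s,x(s),u(s))ds\right)dt.
$$
Optimal programs for such criteria were obtained in finite dimensions in \cite{ba93,bbs89,ca90}. Sagara \cite{sa17} obtained them in nonreflexive Banach spaces, with a general function $F(t,r)$ in place of $e^r$. All of these results assume convexity, either directly or through the Cesari property. The nonconvex results in \cite{sa01,sa07} assume instead that the admissible arcs form a norm compact set, which rules out rapidly oscillating controls.

With exogenous discounting, neither assumption is always needed. Neustadt \cite{ne63} deduced from Lyapunov's convexity theorem that the system $x'=A(t)x+b(t,u)$ has closed attainable sets for an arbitrary compact control set. Costs that are concave in the state were added in \cite{cc90,ra90}. How far this extends to nonlinear systems is an old question. Sufficient conditions of various kinds have been given in terms of commutators and Lie brackets \cite{av84,kr74,su72}, rank-one bilinear structure \cite{br75,ha91}, concavity of multifunctions \cite{bp95}, and a Palais--Smale property \cite{cdz26}. Counterexamples appear in \cite{bp95,su72}. To our knowledge, the systems for which Neustadt's conclusion holds have not been identified.

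We identify them here, and they turn out to be the recursive ones. Let $x'=g(t,x,u)$ be an accessible analytic system of dimension at least three whose velocity set does not lie on a line. No structure is assumed in $x$ or in $u$. Theorem \ref{main} states that Neustadt's conclusion holds locally if and only if there are coordinates $z$ in which
\begin{equation}\label{intro}
\beta(t)z(t)=z(0)+\int_0^tb(s,u(s))\beta(s)ds,\qquad \beta(t)=\exp\int_0^tf(s,z(s),u(s))ds,
\end{equation}
with $f(t,z,u)=\langle\gamma(t),z\rangle+\varphi(t,u)$. Thus the existence of optimal arcs alone forces a hidden discount factor, and Uzawa's construction is the only way to leave the linear class. Failure is already detected by control sets with two points. In the positive direction, we prove a Lyapunov theorem and an existence theorem for recursive systems in the setting of \cite{sa17}, with an infinite horizon, measurable data, and a separable Banach space (Theorems \ref{lyap} and \ref{exist}). We also show that, among positive $C^2$ functions $F(t,r)$, only exponentials allow convexity to be dropped (Proposition \ref{expo}).

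In finite dimensions and over a bounded interval, the positive direction overlaps with \cite{bp95,br75,ha91}, because \eqref{intro} is a rank-one bilinear system in $(\beta,\beta z)$. A counterpart for atomless Markov decision processes is in \cite{fp19}. Our proof of it uses the classical combination of chattering and Brouwer's theorem (see \cite{wa72}). The converse is the main contribution. Its first step adapts the reduction of singular arcs in \cite{go66,kkm67} and the flags of distributions in \cite{jr80}. The new steps are an identity between brackets of velocities at different dates, and the construction of the discount factor from that identity.

Section 2 collects the tools. Section 3 proves the Lyapunov and existence theorems. Section 4 proves the converse and draws some consequences.

\section{Preliminaries}
\subsection{Relaxed Controls}
Let $\Omega=[0,\infty)$ with Lebesgue measure. Let $K$ be a compact metric space and $G:\Omega\twoheadrightarrow K$ a measurable multifunction with nonempty closed values. A \textit{control} is a measurable selection of $G$. A \textit{relaxed control} is a measurable family $\nu=(\nu_t)$ of probability measures with $\nu_t(G(t))=1$ a.e. Denote the two sets by $\U(G)$ and $\Rel(G)$, and regard a control as a family of Dirac measures.

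An \textit{integrand} is a jointly measurable function $h:\mathrm{gph}\,G\to\R$ such that $h(t,\cdot)$ is continuous and $\sup_u|h(t,u)|$ is locally integrable. We write $h(t,\nu_t)=\int h(t,u)\nu_t(du)$, and use the same notation for Bochner integrals.

\begin{thm}[{\cite[Chapter IV]{wa72}, \cite{ba84}}]\label{young}
The set $\Rel(G)$ has a compact metrizable topology in which $\nu^j\to\nu$ if and only if $\int_0^Th(t,\nu^j_t)dt\to\int_0^Th(t,\nu_t)dt$ for every integrand $h$ and every $T>0$. The set $\U(G)$ is dense in $\Rel(G)$.
\end{thm}

\noindent
To handle integrands defined only on $\mathrm{gph}\,G$, one applies the lower semicontinuity theorem of \cite{ba84} to $h$ and $-h$, each extended by $+\infty$.

\subsection{Vector Fields}
We write $Xh$ for the derivative of a function $h$ along a vector field $X$, and $[X,Y]=DY\,X-DX\,Y$ for the Lie bracket. The pullback of $X$ by a diffeomorphism $P$ is $P^*X$. Analytic means real analytic. We repeatedly use the fact that an analytic function on a connected manifold is either identically zero or nonzero on an open dense set.

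Besides the Frobenius theorem, we need two standard facts about frames $Y_1,\dots,Y_n$ on open subsets of $\R^n$.
\begin{enumerate}[(F1)]
\item (Lie) Suppose two analytic frames satisfy $[Y_i,Y_j]=\sum_kC_{ij}^kY_k$ with the same constants $C_{ij}^k$. Then a local analytic diffeomorphism carries one frame to the other, and it can be chosen to send any given point to any given point.
\item Suppose a function or vector field satisfies a homogeneous linear first-order equation along the integral curves of each $Y_i$. If the domain is connected and it vanishes at one point, then it vanishes identically.
\end{enumerate}

\subsection{Bilinear Maps on Chords}
Let $U\subset\R^m$ be an open ball, and let $\W$ be the space of finitely supported functions $a:U\to\R$ with $\sum_ua(u)=0$. It is spanned by the \textit{chords} $\delta_u-\delta_v$, which we parametrize by $(u,v)\in U\times U$.

Let $V_1,V_2:\W\to\R^n$ be linear maps of rank at least two, and let $\omega:\W\times\W\to\R^n$ be bilinear. Assume that all three are analytic on chords. We say that $\omega$ \textit{splits} if there are linear forms $\alpha_1,\alpha_2$ with
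$$
\omega(a,b)=\alpha_1(a)V_2b-\alpha_2(b)V_1a\quad\text{for all $a,b\in\W$.}
$$

\begin{lem}\label{split}
\begin{enumerate}[\rm(i)]
\item The forms $\alpha_1,\alpha_2$ are unique. If the data depend analytically on a parameter, then the set of parameters for which $\omega$ splits is closed. If $\omega$ splits for all parameters, then $\alpha_1(a)$ and $\alpha_2(b)$ are analytic in the parameter.
\item If $\dim(\mathrm{im}\,V_1+\mathrm{im}\,V_2)\ge3$ and $\omega(a,b)\wedge V_1a\wedge V_2b=0$ for all chords $a,b$, then $\omega$ splits.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Restrict to any finite-dimensional subspace of $\W$ on which both ranks are at least two. If $\alpha_1(a)V_2b=\alpha_2(b)V_1a$ there for all $a,b$, the rank condition gives $\alpha_1=\alpha_2=0$. Hence the linear map $(\alpha_1,\alpha_2)\mapsto\omega$ is injective, and locally it has a left inverse that is analytic in the parameter. This proves the claims on each such subspace. By uniqueness, the forms on different subspaces fit together.

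(ii) Call a chord $a$ \textit{good} if $V_1a\ne0$ and $V_2$ has rank at least two modulo $V_1a$. When $V_2$ has rank two, this means $V_1a\notin\mathrm{im}\,V_2$; otherwise it means $V_1a\ne0$. In either case the good chords form an open dense set.

Fix a good $a$ and work modulo $V_1a$. Call three points of $U$ a \textit{triangle} if the images under $V_2$ of their chords span a plane. A triangle exists. On each of its three chords, $\omega(a,\cdot)$ is a multiple of $V_2$. The three multipliers coincide, because the chords sum to zero. Every other point of $U$ forms a triangle with two of these three points. Hence there is a number $\lambda(a)$ with
$$
\omega(a,\cdot)\equiv\lambda(a)V_2\pmod{V_1a}\quad\text{on $\W$.}
$$

By symmetry, for $b$ in an open dense set of chords there are a number $\alpha_2(b)$ and a linear form $\alpha^b$ with $\omega(\cdot,b)=\alpha^b(\cdot)V_2b-\alpha_2(b)V_1$. We have $\alpha^b(a)=\lambda(a)$ on the open dense set of good $a$ with $V_1a\wedge V_2b\ne0$. By continuity, $\alpha_1:=\alpha^b$ does not depend on $b$. Thus $\omega(\cdot,b)-\alpha_1(\cdot)V_2b$ is a multiple of $V_1$ for a dense set of chords $b$. By continuity and linearity this holds for all $b\in\W$, and the multiplier is linear in $b$.
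\end{proof}

\section{Existence of Optimal Arcs without Convexity}
\subsection{Assumptions}
Let $E$ be a separable Banach space. We consider the system
\begin{equation}\label{state}
\begin{aligned}
&x'=A(t)x+b(t,u)-f(t,x,u)x,\qquad x(0)=\xi_0,\\
&f(t,x,u)=\langle\gamma(t),x\rangle+\varphi(t,u),
\end{aligned}
\end{equation}
with $x\in W^{1,1}_{\mathrm{loc}}(\Omega,E)$ and $u\in\U(G)$. The discount factor is $\beta(t)=\exp\int_0^tf(s,x(s),u(s))ds$. The term $-fx$ is the usual dilution term when $x$ is a stock per head and $\beta$ is the size of a population with endogenous fertility or mortality. The case $E=\{0\}$ is allowed, and gives Uzawa's functional with no state variable.

\begin{assmp}\label{a1}
$A:\Omega\to\mathcal L(E)$ and $\gamma:\Omega\to E^*$ are locally Bochner integrable. The functions $\varphi$ and $\langle x^*,b\rangle$, $x^*\in E^*$, are integrands, and $\sup_u\|b(t,u)\|$ is locally integrable.
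\end{assmp}

Give $\R\times E$ the sum norm. Put $B=(\varphi,b)$ and $\hat A(t)(\beta,y)=(\langle\gamma(t),y\rangle,A(t)y)$. For $\nu\in\Rel(G)$, consider the linear equation for $w=(\beta,y)$
\begin{equation}\label{lin}
w'=\hat A(t)w+\beta B(t,\nu_t).
\end{equation}
Let $S^\nu(t)$ be its fundamental solution, which is invertible, and let $w^\nu=(\beta^\nu,y^\nu)=S^\nu(\cdot)(1,\xi_0)$. If $x$ solves \eqref{state} for a control $u$, then $(\beta,\beta x)=w^u$.

\begin{assmp}\label{a2}
There are locally bounded measurable functions $\varrho$ and $\varkappa$ such that, for every $u\in\U(G)$, equation \eqref{state} has a solution on $\Omega$ with $\|x(t)\|\le\varkappa(t)$, and $\|S^u(t)\|\le\varrho(t)$.
\end{assmp}

The constraints are given by $\Phi=(\Phi_1,\dots,\Phi_d)$, where
$$
\Phi_i(u)=\int_\Omega\big[\langle m_i(t),x(t)\rangle+l_i(t,u(t))\big]\beta(t)dt.
$$

\begin{assmp}\label{a3}
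Each $m_i:\Omega\to E^*$ is weakly$^*$ measurable and each $l_i$ is an integrand. There is $\alpha$ with $\int_\Omega\alpha\varrho\,dt<\infty$ such that $\|m_i(t)\|\le\alpha(t)$ and $|l_i(t,u)|\le\alpha(t)$.
\end{assmp}

The problem is
\begin{equation}\label{P}
\min_{u\in\U(G)}\int_\Omega\big[L_0(t,x(t))+l_0(t,u(t))\big]\beta(t)dt\quad\text{subject to \eqref{state} and }\Phi(u)\in C.\tag{P}
\end{equation}

\begin{assmp}\label{a4}
\begin{enumerate}[(i)]
\item $C\subset\R^d$ is closed, and some control is feasible.
\item $l_0$ is an integrand, $L_0(\cdot,x)$ is measurable, and $L_0(t,\cdot)$ is concave and sequentially weakly continuous.
\item There is $\alpha_0$ with $\int_\Omega\alpha_0\varrho(1+\varkappa)dt<\infty$ such that $\alpha_0(t)$ bounds $|l_0(t,u)|$, $|L_0(t,0)|$, and the Lipschitz constant of $L_0(t,\cdot)$.
\end{enumerate}
\end{assmp}

\begin{rem}
Nothing is assumed to be convex, and the monotonicity condition of \cite[Assumption 3.2(ii)]{sa17} is absent. Assumption \ref{a2} is automatic if $\gamma=0$. If $E=\{0\}$ and $\varphi\le-\delta<0$, we may take $\varrho(t)=e^{-\delta t}$, so that all bounded integrands are allowed. Measurable multifunctions with weakly compact values in $E$ are covered as control sets: embed $E$ in $K=[-\infty,\infty]^{\mathbb N}$ by a separating sequence of functionals.
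\end{rem}

\subsection{A Recursive Lyapunov Theorem}
Extend $\Phi$ to relaxed controls by $\Phi_i(\nu)=\int_\Omega[\langle m_i,y^\nu\rangle+l_i(t,\nu_t)\beta^\nu]dt$.

\begin{lem}\label{cont}
Let Assumptions \ref{a1}--\ref{a3} hold. If $\nu^j\to\nu$, then $\beta^{\nu^j}\to\beta^\nu$ locally uniformly, and $y^{\nu^j}(t)\to y^\nu(t)$ weakly for every $t$. Every $\nu\in\Rel(G)$ satisfies $\beta^\nu>0$, $\|y^\nu\|\le\varkappa\beta^\nu$, and $\|S^\nu\|\le\varrho$. The map $\Phi$ is continuous on $\Rel(G)$.
\end{lem}

\begin{proof}
Fix any initial value $w_0$, and let $Q$ be the fundamental solution for $\hat A$. The solution $w^j=(\beta^j,y^j)$ of \eqref{lin} for $\nu^j$ satisfies
$$
w^j(t)=Q(t)w_0+\int_0^t\beta^j(s)Q(t)Q(s)^{-1}B(s,\nu^j_s)ds.
$$
By Gronwall's inequality, the scalar functions $\beta^j$ are locally bounded and equicontinuous. Take a subsequence along which they converge locally uniformly to some $\beta$. By Theorem \ref{young}, the right side converges weakly to the same expression with $\beta$ and $\nu$. The limit has first coordinate $\beta$, so it is the unique solution of \eqref{lin} for $\nu$. Hence the whole sequence converges.

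For controls we have $\beta^u(t)\ge\exp(-\int_0^t(\|\gamma\|\varkappa+\sup_u|\varphi|)ds)$. This bound and those of Assumption \ref{a2} pass to $\Rel(G)$ by density and weak lower semicontinuity of the norm. The integrands in $\Phi_i$ are then dominated by $(1+\|\xi_0\|)\alpha\varrho$, and continuity of $\Phi$ follows.
\end{proof}

\begin{thm}\label{lyap}
Under Assumptions \ref{a1}--\ref{a3}, the range $\Phi(\U(G))$ is compact and convex, and it equals $\Phi(\Rel(G))$.
\end{thm}

\begin{proof}
Given $\nu^0,\dots,\nu^k\in\Rel(G)$ and convex weights $\lambda=(\lambda_i)$, put
\begin{equation}\label{mix}
\nu^\lambda_t=\sum_i\pi_i(\lambda,t)\nu^i_t,\qquad\pi_i(\lambda,t)=\frac{\lambda_i\beta^{\nu^i}(t)}{\sum_j\lambda_j\beta^{\nu^j}(t)}.
\end{equation}
Then $\sum_i\lambda_iw^{\nu^i}$ solves \eqref{lin} for $\nu^\lambda$, and so $\Phi(\nu^\lambda)=\sum_i\lambda_i\Phi(\nu^i)$. Thus $\Phi(\Rel(G))$ is convex, and it is compact by Lemma \ref{cont}.

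We show that every $\zeta=\Phi(\bar\nu)$ is attained by a control. The proof is by induction on $d$, for all $G$ at once. The case $d=0$ is trivial.

\textit{Case 1: $\zeta$ is an interior point of $\Phi(\Rel(G))$.} By density, there are controls $u^0,\dots,u^d$ such that $\zeta$ is interior to the simplex with vertices $\Phi(u^i)$. Apply \eqref{mix} to these controls. For a positive integer $N$, divide each interval $[j/N,(j+1)/N)$ into consecutive pieces of lengths $\pi_i(\lambda,j/N)/N$. Let $u^{\lambda,N}$ equal $u^i$ on the $i$th piece.

For fixed $N$, the map $\lambda\mapsto\Phi(u^{\lambda,N})$ is continuous. If $\lambda^N\to\lambda$, then the indicator of the union of the $i$th pieces converges weakly$^*$ in $L^\infty$ to $\pi_i(\lambda,\cdot)$, so $u^{\lambda^N,N}\to\nu^\lambda$. Hence $\Phi(u^{\lambda,N})\to\sum_i\lambda_i\Phi(u^i)$ uniformly in $\lambda$. For large $N$, Brouwer's theorem gives $\lambda$ with $\Phi(u^{\lambda,N})=\zeta$.

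\textit{Case 2: $\zeta$ is not an interior point.} Then $\bar\nu$ minimizes $\Psi=\sum_i\mu_i\Phi_i$ on $\Rel(G)$ for some $\mu\ne0$, say with $\mu_d\ne0$. Put $m=\sum_i\mu_im_i$, $l=\sum_i\mu_il_i$, and $S=S^{\bar\nu}$. Define the integrand
$$
H(s,u)=l(s,u)+\int_s^\infty\big\langle(l(t,\bar\nu_t),m(t)),\,S(t)S(s)^{-1}B(s,u)\big\rangle dt.
$$
Variation of constants gives
$$
w^\nu(t)-w^{\bar\nu}(t)=\int_0^t\beta^\nu(s)S(t)S(s)^{-1}[B(s,\nu_s)-B(s,\bar\nu_s)]ds.
$$
If $\nu=\bar\nu$ on $[T,\infty)$, Fubini's theorem therefore yields
\begin{equation}\label{diff}
\Psi(\nu)-\Psi(\bar\nu)=\int_0^T\beta^\nu(s)[H(s,\nu_s)-H(s,\bar\nu_s)]ds.
\end{equation}

Let $G'(s)$ be the set of minimizers of $H(s,\cdot)$ on $G(s)$. This is a measurable multifunction with nonempty closed values. Use a selection of $G'$ on $[0,T]$ in \eqref{diff}. Since $\bar\nu$ is a minimizer and $\beta^\nu>0$, we find that $\bar\nu\in\Rel(G')$.

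Conversely, let $\nu\in\Rel(G')$ and replace it by $\bar\nu$ after $T$. By \eqref{diff}, the result has value $\Psi(\bar\nu)$. Letting $T\to\infty$ shows that $\Psi$ is constant on $\Rel(G')$. The induction hypothesis gives $u\in\U(G')$ with $\Phi_i(u)=\zeta_i$ for $i<d$. Since $\Psi(u)=\Psi(\bar\nu)$, also $\Phi_d(u)=\zeta_d$.
\end{proof}

\subsection{An Existence Result}
\begin{thm}\label{exist}
Under Assumptions \ref{a1}--\ref{a4}, problem \eqref{P} has a solution.
\end{thm}

\begin{proof}
Extend the cost $J$ to $\Rel(G)$ by using $x^\nu=y^\nu/\beta^\nu$. By Lemma \ref{cont} and dominated convergence, $J$ is continuous. It therefore has a minimizer $\bar\nu$ on the nonempty compact set $\Phi^{-1}(C)$. Let $\bar x=x^{\bar\nu}$.

The superdifferential of $L_0(t,\cdot)$ at $\bar x(t)$ is a nonempty subset of the ball of radius $\alpha_0(t)$ in $E^*$. Since $E$ is separable, it is defined by countably many measurable inequalities. The measurable selection theorem gives a weakly$^*$ measurable selection $m_0$. Put
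$$
\Phi_0(\nu)=\int_\Omega\big[L_0(t,\bar x)+\langle m_0,x^\nu-\bar x\rangle+l_0(t,\nu_t)\big]\beta^\nu dt.
$$
Then $J\le\Phi_0$, with equality at $\bar\nu$. Also, $\Phi_0$ satisfies Assumption \ref{a3} with the bound $2\alpha_0(1+\varkappa)$. Theorem \ref{lyap}, applied to $(\Phi_0,\Phi)$, gives a control $u$ with $\Phi(u)=\Phi(\bar\nu)\in C$ and $J(u)\le\Phi_0(u)=J(\bar\nu)$.
\end{proof}

\section{Necessity of the Recursive Form}
\subsection{The Converse Theorem}
Let $O\subset\R\times\R^n$ be open, let $U\subset\R^m$ be open and connected, and let $g:O\times U\to\R^n$ be analytic. Consider the system
\begin{equation}\label{S}
x'(t)=g(t,x(t),u(t)),\qquad u(t)\in G(t),\tag{S}
\end{equation}
near a point $(t_0,x_0)\in O$. For $u\in U$, let $T_u=\partial_t+g(\cdot,\cdot,u)$, a vector field on $O$.

\begin{assmp}\label{a5}
\begin{enumerate}[(i)]
\item The Lie algebra generated by the fields $T_u$ has rank $n+1$ at $(t_0,x_0)$.
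\item $n\ge3$, and $g(t_0,x_0,U)$ is not contained in a line.
\end{enumerate}
\end{assmp}

\noindent
Condition (i) is the usual accessibility condition. By Nagano's theorem \cite{na66}, it can always be arranged by restricting the system to its orbit. Condition (ii) allows a scalar control, provided that it enters nonlinearly.

A \textit{compact constraint} is a measurable multifunction $G$ whose values are nonempty closed subsets of one compact subset of $U$. We say that $G$ is \textit{solvable} at $(t_1,x_1)$ if, for all sufficiently small $\delta>0$, every continuous function of $x(t_1+\delta)$ attains its minimum over the solutions of \eqref{S} with $x(t_1)=x_1$. Equivalently, the set of points attainable at time $t_1+\delta$ is closed.

\begin{thm}\label{main}
Under Assumption \ref{a5}, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item At every point of some neighborhood of $(t_0,x_0)$, all compact constraints are solvable.
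\item The same holds for the constraints $G(t)=\{u^-(t),u^+(t)\}$, where $u^\pm$ are analytic near the initial date.
\item An analytic change of coordinates $z=\Theta(t,x)$ near $(t_0,x_0)$ brings \eqref{S} to the form
$$
z'=b(t,u)-f(t,z,u)z,\qquad f(t,z,u)=\langle\gamma(t),z\rangle+\varphi(t,u),
$$
for all $u\in U$, with $b$, $\gamma$, and $\varphi$ analytic.
\end{enumerate}
When these hold, the sets attainable in a short time are convex in the coordinates $z$.
\end{thm}

The implication (a)$\Rightarrow$(b) is trivial. Assume (c), shift $t_1$ to $0$, and set the data equal to zero after a small time $\delta$. Then Assumptions \ref{a1} and \ref{a2} hold, and
$$
(\beta,\beta z)(\delta)=(1,z(0))+\int_0^\delta(f,b)\beta\,dt.
$$
By Theorem \ref{lyap}, these points form a compact convex subset of $\{\beta>0\}$. Its image under $(\beta,y)\mapsto y/\beta$ is compact and convex. This proves (a) and the last assertion.

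The next three subsections prove (b)$\Rightarrow$(c). We make the following reductions.
\begin{enumerate}[(1)]
\item We take $t_0=0$, and replace $U$ by a relatively compact ball with center $u_0$. By analyticity in $u$, Assumption \ref{a5} is preserved, and (c) for the ball implies (c) for the original set.
\item Using the flow of $g(\cdot,\cdot,u_0)$ as coordinates, we arrange that $g(t,x,u_0)=0$.
\item We shrink $O$ so that (b) and Assumption \ref{a5} hold at all its points. We then fix an open interval $I\ni0$ and a ball $D$ around $x_0$ such that every trajectory with $x(0)\in D$ exists and stays in $O$ on $\bar I$.
\end{enumerate}
For a control $\bar u:\bar I\to U$, let $P_t$ denote its flow from time $0$ to time $t$, defined on $D$.

\subsection{Singular Arcs}
A \textit{pair} consists of two analytic curves $u^-,u^+$ in $U$, defined on an open interval. For a pair, define the vector fields
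$$
T=\partial_t+g(t,x,u^-(t)),\quad X_0=g(t,x,u^+(t))-g(t,x,u^-(t)),\quad X_{j+1}=[T,X_j].
$$
Let $\D_k=\mathrm{span}(X_0,\dots,X_{k-1})$, with $\D_0=0$. A covector $p\in(\R^n)^*$ at $(t,x)$ is \textit{transversal} if $p\,g_u(t,x,u^+(t))\ne0$, where $g_u$ is the derivative in $u$. Let $O_k$ be the set of points where $X_0,\dots,X_{k-1}$ are independent and are annihilated by some transversal covector. The sets $O_k$ are open and decrease with $k$.

\begin{lem}\label{kelley}
For every pair and every $k\ge1$:
\begin{itemize}
\item[$(\mathrm I_k)$] $\D_k$ is involutive on $O_k$.
\item[$(\mathrm K_k)$] At a point of $O_k$, every transversal covector that annihilates $X_0,\dots,X_k$ also annihilates $[X_{k-1},X_k]$.
\end{itemize}
\end{lem}

\begin{proof}
We use induction on $k$, for all pairs at once. Statement $(\mathrm I_1)$ is trivial. Suppose that $(\mathrm I_k)$ and $(\mathrm K_k)$ hold. For $i\le k-2$, the Jacobi identity gives
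$$
[X_i,X_k]=[T,[X_i,X_{k-1}]]-[X_{i+1},X_{k-1}]\in\D_{k+1}\quad\text{on $O_k$.}
$$
On $O_{k+1}$, the transversal covectors are dense in the annihilator of $\D_{k+1}$. So $(\mathrm K_k)$ gives $[X_{k-1},X_k]\in\D_{k+1}$ there, and $(\mathrm I_{k+1})$ follows.

It remains to derive $(\mathrm K_k)$ from $(\mathrm I_1),\dots,(\mathrm I_k)$. Suppose that $(\mathrm K_k)$ fails at $(t_1,x_1)$ for a covector $p_1$. We shall construct a relaxed arc whose endpoint is not attainable.

\textit{Step 1: A singular arc.} Put $M=T+\frac12X_0$, $\tilde X_0=X_0$, and $\tilde X_{j+1}=[M,\tilde X_j]$. Involutivity and induction on $j$ give
\begin{equation}\label{tilde}
\tilde X_j-X_j\in\D_j\quad\text{on $O_k$, for $j\le k$.}
\end{equation}
Hence $p_1$ annihilates $\tilde X_0,\dots,\tilde X_k$.

Choose $e\in\R^m$ with $\langle p_1,g_u(t_1,x_1,u^+(t_1))e\rangle\ne0$. Near $(t_1,x_1,p_1)$, the equation
$$
\langle p,\,g(t,x,u^+(t)+\lambda e)-g(t,x,u^-(t))\rangle=0
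$$
has an analytic solution $\lambda=\Lambda(t,x,p)$ that vanishes at this point. Write $\hat g(t,x,\lambda)=\frac12[g(t,x,u^-(t))+g(t,x,u^+(t)+\lambda e)]$. Let $(\bar x(t),p(t))$ solve
$$
x'=\hat g(t,x,\lambda),\qquad p'=-p\,\hat g_x(t,x,\lambda),\qquad\lambda=\Lambda(t,x,p),
$$
with value $(x_1,p_1)$ at $t_1$. Let $\lambda(t)$ be the resulting analytic function.

Replace $u^+$ by $u^++\lambda e$. For the new pair, $\bar x$ is an integral curve of $M$ with adjoint covector $p$, and $\langle p,X_0\rangle=0$ along it. Differentiation gives $\langle p,\tilde X_j\rangle=0$ along it for all $j$.

Suppose that $\lambda$ had a zero of exact order $j$ at $t_1$, with $1\le j\le k$. The replacement would then change $\tilde X_j(t_1,x_1)$ by $\lambda^{(j)}(t_1)g_ue$. This is impossible, because $p_1$ annihilates both the old and the new vector. Hence the $k$-jet of $u^+$ at $t_1$ is unchanged, and so are the fields $X_0(t_1,\cdot),\dots,X_k(t_1,\cdot)$. The new pair therefore still violates $(\mathrm K_k)$ at $(t_1,x_1,p_1)$, and it satisfies \eqref{tilde}. We work with it from now on.

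\textit{Step 2: Reduction.} By the Frobenius theorem, there are coordinates $(t,\zeta,w,y)\in\R\times\R^{k-1}\times\R\times\R^{n-k}$ near $(t_1,x_1)$ such that $\D_{k-1}$ is spanned by $\partial_\zeta$, and $\D_k$ by $\partial_\zeta$ and $\partial_w$. Put $\eta=Ty=My$ and $\chi=X_{k-1}w$. Note that $\chi\ne0$.

For $j\le k-1$ we have $X_jy=0$, and hence $X_{j+1}y=-X_j\eta$. Thus $\eta$ depends only on $(t,w,y)$, and
$$
X_ky=-\chi\eta_w,\qquad[X_{k-1},X_k]y=-\chi^2\eta_{ww}-(X_{k-1}\chi)\eta_w.
$$
Let $\bar w(t),\bar y(t)$ be the coordinates of $\bar x(t)$. Since $p(t)$ annihilates $\D_k$, it has the form $q(t)\,dy$. The adjoint equation becomes
\begin{equation}\label{adj}
q'=-q\,\eta_y,\qquad\langle q,\eta_w\rangle=0.
\end{equation}
The failure of $(\mathrm K_k)$ means that $\langle q,\eta_{ww}\rangle\ne0$ at $t_1$. After changing the sign of $p$ if necessary, this number is positive.

\textit{Step 3: A calibration.} Near $(t_1,\bar y(t_1),q(t_1))$, let $H(t,y,q)$ be the minimum of $\langle q,\eta(t,w,y)\rangle$ over $w$ in a small interval around $\bar w(t_1)$. The minimizer $\hat w(t,y,q)$ is unique and smooth. By \eqref{adj}, $\bar w=\hat w(t,\bar y,q)$, and $(\bar y,q)$ solves Hamilton's equations for $H$.

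The method of characteristics gives a smooth local solution of
$$
V_t+H(t,y,V_y)=0,\qquad V(t_1,y)=\langle q(t_1),y\rangle,
$$
and it satisfies $V_y(t,\bar y(t))=q(t)$. Put $\psi=w-\hat w(t,y,V_y(t,y))$. Then
$$
X_0V=0,\qquad MV\ge0,\qquad MV=0\iff\psi=0.
$$
Also $\psi=0$ along $\bar x$, so $V$ is constant along $\bar x$.

\textit{Step 4: The contradiction.} The trajectories for $G=\{u^-,u^+\}$ are the integral curves of $M+\theta(t)X_0$ with $\theta(t)=\pm\frac12$. Rapid alternation of the two signs approximates $\bar x$. By (b), for small $\delta$ one of these trajectories joins $x_1$ to $\bar x(t_1+\delta)$. Along it, $V$ has derivative $MV\ge0$ and takes equal values at the two ends. Hence $\psi=0$ along it.

By \eqref{tilde}, $\tilde X_j\psi=0$ for $j\le k-2$, and $\tilde X_{k-1}\psi=\chi$. The identity $\tilde X_jM=M\tilde X_j-\tilde X_{j+1}$ gives, by induction on $i$,
$$
\tilde X_jM^i\psi=0\quad(i+j\le k-2),\qquad\tilde X_jM^i\psi=(-1)^i\chi\quad(i+j=k-1).
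$$
Differentiating $\psi=0$ repeatedly along the trajectory, we obtain $M^i\psi=0$ for $i\le k-1$, and then
$$
M^k\psi+(-1)^{k-1}\theta\chi=0\quad\text{a.e.}
$$
But $M^k\psi$ vanishes at $(t_1,x_1)$, because $\psi=0$ along $\bar x$. Since $\chi(t_1,x_1)\ne0$ and $|\theta|=\frac12$, the last equation is impossible for small $\delta$.
\end{proof}

The next lemma turns these conditions at a single date into an identity between two dates.

\begin{lem}\label{twodates}
Let $u^-$ be analytic on $\bar I$, with flow $P_t$, and let $u^+$ be analytic on an open interval $J\subset I$. Put $Y(t)=P_t^*X_0(t,\cdot)$. Let $x\in D$, and let $p$ be a covector at $x$ such that, for all $t\in J$, $\langle p,Y(t)(x)\rangle=0$ and $p\,DP_t(x)^{-1}$ is transversal at $(t,P_t(x))$. Then
$$
\sigma(s,t):=\langle p,[Y(s),Y(t)](x)\rangle=0\quad\text{for all $s,t\in J$.}
$$
\end{lem}

\begin{proof}
Use $P_t$ as coordinates, so that $T=\partial_t$ and $X_j=Y^{(j)}(t)$. Suppose that $\sigma\not\equiv0$. Since $\sigma$ is analytic and antisymmetric, $\sigma(s,t)=(t-s)^{2k-1}\tilde\sigma(s,t)$ for some $k\ge1$ and some analytic $\tilde\sigma$ with $\tilde\sigma(t,t)\not\equiv0$. Consider
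$$
\sigma_{ij}(t)=\partial_s^i\partial_t^j\sigma\big|_{s=t}=\langle p,[X_i,X_j](t,x)\rangle,\qquad0\le i,j\le2k-1.
$$
These numbers vanish for $i+j<2k-1$. They equal $(-1)^i(2k-1)!\,\tilde\sigma(t,t)$ for $i+j=2k-1$. So the matrix $(\sigma_{ij}(t))$ has rank $2k$ for $t$ outside a discrete set.

Let $\ell$ be the dimension of $\Sigma=\mathrm{span}\{Y(t)(x)\mid t\in J\}$. All the vectors $X_i(t,x)$ lie in $\Sigma$, and
$$
\sigma_{ij}=\langle p,DX_j\,X_i\rangle-\langle p,DX_i\,X_j\rangle.
$$
Each of the two matrices on the right has rank at most $\ell$. Hence $k\le\ell$.

An analytic curve spanning $\Sigma$ has a Wronskian that is not identically zero. So $X_0,\dots,X_{k-1}$ are independent at $(t,x)$ for $t$ outside a discrete set. For $t$ outside both discrete sets, $(t,x)\in O_k$, the covector $p$ annihilates every $X_j$, and $\sigma_{k-1,k}(t)\ne0$. This contradicts $(\mathrm K_k)$.
\end{proof}

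\subsection{Brackets of Velocities at Different Dates}
A \textit{field of date $s$} is a vector field $X=\sum_ua(u)g(s,\cdot,u)$ with $a\in\W$, considered together with its label $(s,a)$. It is a \textit{chord field} if $a$ is a chord. In particular, $g(s,\cdot,u)$ is a chord field, because $g(s,\cdot,u_0)=0$.

\begin{prop}\label{struct}
For each field $X$ of date $s\in I$ and each $r\in I$, there is a function $c_r(X)$ on $D$ with the following properties. It is linear in $X$ and analytic in the dates and in $x$; for chord fields it is also analytic in the endpoints of the chord. For all $X$ of date $s$, $Y$ of date $t$, and $r\in I$,
\begin{align}
[X,Y]&=c_t(X)Y-c_s(Y)X,\label{B1}\\
X\,c_r(Y)&=\big(c_t(X)-c_r(X)\big)c_r(Y).\label{B2}
\end{align}
Moreover, the fields of all dates together span $\R^n$ at $x_0$.
\end{prop}

\begin{proof}
\textit{Step 1: Three independent vectors.} Write $g(u)$ for $g(t,x,u)$. We claim that every neighborhood of $(0,x_0)$ contains a point at which
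\begin{equation}\label{three}
g(u)-g(v),\qquad g_u(u)e,\qquad[T_v,T_u]-g_u(v)\dot v
\end{equation}
are independent, for some $u,v\in U$ and $e,\dot v\in\R^m$.

We use the fact that a nonvanishing map whose derivatives are all parallel to its value has locally constant direction. Fix a point. Since the velocity set is not collinear, this fact and analyticity give $u,v,e$ for which the first two vectors in \eqref{three} are independent.

Suppose that the claim is false. Then the plane spanned by these two vectors contains $[T_v,T_u]$ and the range of $g_u(v)$, and the same is true for nearby $u,v$. Modulo $g_u(u)e$, the map $v\mapsto g(v)-g(u)$ therefore has locally constant direction. By analyticity, all differences of velocities at the point lie in one plane, and this plane contains all the brackets $[T_v,T_u]$. This holds at every point of a neighborhood. So the fields $T_u$ span an involutive distribution of rank $3<n+1$, contrary to Assumption \ref{a5}.

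\textit{Step 2: An identity for polynomial controls.} For a control $\bar u$ with flow $P_t$, put
$$
\bar g(t,\cdot,u)=P_t^*\big(g(t,\cdot,u)-g(t,\cdot,\bar u(t))\big).
$$
Take a point as in Step 1, so close to $(0,x_0)$ that all trajectories through it start in $D$. Let $s$ be its date. Choose a polynomial $\bar u:\bar I\to U$ with $\bar u(s)=v$ and $\bar u'(s)=\dot v$, and write the point as $(s,P_s(x))$. The pullbacks of the vectors \eqref{three} are $\bar g$, $\bar g_ue$, and $\partial_t\bar g$, evaluated at $(s,x,u)$.

Choose $p$ that annihilates the first and third of these, but not the second. The implicit function theorem gives an analytic curve $u^+(r)=u+\lambda(r)e$ near $s$, with $\lambda(s)=\lambda'(s)=0$, such that
\begin{equation}\label{curve}
\langle p,\bar g(r,x,u^+(r))\rangle=0,\qquad\langle p,\bar g_u(r,x,u^+(r))e\rangle\ne0.
\end{equation}
Fix $t>s$ close to $s$. Then $\bar g(s,x,u_1)$ and $\bar g(t,x,u_2)$ are independent, where $u_1=u^+(s)$ and $u_2=u^+(t)$.

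Now perturb $(\bar u,s,t,x,u_1,u_2)$ slightly, with $\bar u$ ranging over polynomials of degree at most $N$, for any fixed large $N$. The covectors near $p$ that annihilate $\bar g(s,x,u_1)$ and $\bar g(t,x,u_2)$ form a nonempty open subset of the annihilator of these two vectors. For each such covector, we can restore \eqref{curve} near $[s,t]$ with a curve that takes the values $u_1,u_2$ at $s,t$. To do so, first add a small affine function to $u^+$ to obtain these values. Then add a small multiple of $e$ by the implicit function theorem. By uniqueness, the second correction vanishes at $s$ and $t$.

Lemma \ref{twodates}, with $u^-=\bar u$, applies to each of these covectors. Hence
\begin{equation}\label{wedge}
[P_s^*X,P_t^*Y]\wedge P_s^*X\wedge P_t^*Y=0
\end{equation}
at $x$, where $X=g(s,\cdot,u_1)-g(s,\cdot,\bar u(s))$ and $Y=g(t,\cdot,u_2)-g(t,\cdot,\bar u(t))$.

The polynomials $\bar I\to U$ of degree at most $N$ form a convex open set. The left side of \eqref{wedge} is analytic in $(\bar u,s,t,x,u_1,u_2)$ and vanishes on an open set. It therefore vanishes identically, for every $N$.

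\textit{Step 3: Arbitrary chords, and proof of \eqref{B1}.} Let $\bar u$ be piecewise continuous, let $s\ne t$, and let $v_1,v_2\in U$. There are polynomials $\bar I\to U$ that converge to $\bar u$ a.e.\ and whose values at $s,t$ converge to $v_1,v_2$. Their flows converge locally uniformly, together with all derivatives in $x$. Thus \eqref{wedge} holds for every piecewise continuous control and for \textit{all} chord fields $X,Y$ of dates $s,t$. The case $s=t$ follows by continuity.

For polynomial $\bar u$, apply Lemma \ref{split} to the maps
$$
X\mapsto P_s^*X(x),\qquad Y\mapsto P_t^*Y(x),\qquad(X,Y)\mapsto[P_s^*X,P_t^*Y](x).
$$
The first two have rank at least two, because the velocity sets are not collinear. In the configuration of Step 2, the sum of their ranges has dimension at least three. Indeed, it contains two independent vectors annihilated by $p$, and also the vector $\bar g_ue$, which $p$ does not annihilate.

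By analyticity, this dimension is at least three for a dense set of $(\bar u,s,t,x)$. The bracket splits on that set, and hence everywhere. Take $\bar u\equiv u_0$, for which $P_t$ is the identity, and define $c_t(X)=\alpha_1(X)$. Antisymmetry and uniqueness give $\alpha_2(Y)=c_s(Y)$. This proves \eqref{B1}. Analyticity of $c_t(X)$ follows from Lemma \ref{split}(i), with the endpoints of a chord included among the parameters.

\textit{Step 4: Spanning.} Let $\Sigma$ be the span of the values at $x_0$ of the fields of all dates. By \eqref{B1}, every iterated bracket of such fields has its value at $x_0$ in $\Sigma$. Differentiating in the dates, we see that the same holds for iterated brackets of the fields $\partial_t^jg(0,\cdot,u)$. Since $T_{u_0}=\partial_t$, Assumption \ref{a5}(i) gives $\Sigma=\R^n$.

\textit{Step 5: Proof of \eqref{B2}.} Let $0<s<r<t$ and $Z=g(r,\cdot,u)$. Let $\bar u$ equal $u$ on $[r,r+\varepsilon]$ and $u_0$ elsewhere. Then $P_s$ is the identity, and $P_t^*Y=Y+\varepsilon[Z,Y]+O(\varepsilon^2)$. For chord fields $X,Y$, differentiation of \eqref{wedge} at $\varepsilon=0$ gives
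$$
[X,[Z,Y]]\wedge X\wedge Y+[X,Y]\wedge X\wedge[Z,Y]=0.
$$
By \eqref{B1}, $[Z,Y]=c_t(Z)Y-c_r(Y)Z$, and
$$
[X,[Z,Y]]\equiv-\big(X\,c_r(Y)+c_r(X)c_r(Y)\big)Z\pmod{X,Y}.
$$
Substitution yields
$$
\big(X\,c_r(Y)+c_r(X)c_r(Y)-c_t(X)c_r(Y)\big)\,X\wedge Y\wedge Z=0.
$$
Both factors are analytic in the dates, the control values, and $x$. The second is not identically zero, by Step 4 and because $n\ge3$. So the first vanishes identically. This proves \eqref{B2} for chord fields, and bilinearity gives the general case.
\end{proof}

\subsection{Construction of the Discount Factor}
\begin{proof}[Proof of Theorem \ref{main}, {\rm(b)$\Rightarrow$(c)}]
Shrink $D$ so that some $n$ fields, of various dates, form a frame on $D$. Throughout, $X$ has date $s$ and $Y$ has date $t$. Subtracting two instances of \eqref{B2} gives
\begin{equation}\label{B3}
X\,c_r(Y)-Y\,c_r(X)=c_t(X)c_r(Y)-c_s(Y)c_r(X).
\end{equation}

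\textit{Step 1: The value of $c_r(X)-c_0(X)$ at $x$ is a linear function of $X(x)$.} Let $X^1,\dots,X^k$ be fields of arbitrary dates with $\sum_iX^i(x)=0$. We must show that $\mu(r)=\sum_ic_r(X^i)(x)$ does not depend on $r$.

Suppose that it does. Then $\mu$ takes infinitely many values. Choose $N>n+k$ dates at which its values are distinct. Let $\mathcal S$ be the set consisting of these dates and the dates of the $X^i$. On $D\times\R^{\mathcal S}$, with additional coordinates $\lambda_r$, define for each field $X$ of date $s\in\mathcal S$
$$
\hat X=X+\sum_{r\in\mathcal S}c_r(X)\partial_{\lambda_r},\qquad E_X=e^{-\lambda_s}\hat X.
$$
By \eqref{B1} and \eqref{B3}, $[\hat X,\hat Y]=c_t(X)\hat Y-c_s(Y)\hat X$. Since $\hat X\lambda_t=c_t(X)$ and $\hat Y\lambda_s=c_s(Y)$, it follows that $[E_X,E_Y]=0$.

Consider the vector field
$$
W=\sum_{r\in\mathcal S}\mu(r)\partial_{\lambda_r}-\sum_iE_{X^i}.
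$$
It vanishes at $(x,0)$, and $[W,E_Y]=-\mu(t)E_Y$ for every $Y$ of date $t\in\mathcal S$. Hence
$$
DW(x,0)\,E_Y(x,0)=\mu(t)E_Y(x,0).
$$
For each $t$, the vectors $E_Y(x,0)$ span a space of dimension at least two. So $DW(x,0)$ has $N$ distinct eigenvalues, each of multiplicity at least two. This gives $2N\le n+|\mathcal S|\le n+k+N$, a contradiction.

\textit{Step 2: Integrating factors.} By Step 1, there are one-forms $\omega_r$ on $D$ with $\omega_r(X)=c_r(X)-c_0(X)$ for the fields of all dates. Evaluation on a frame shows that they are analytic in $(r,x)$. By \eqref{B1} and \eqref{B3},
$$
d\omega_r(X,Y)=X\omega_r(Y)-Y\omega_r(X)-\omega_r([X,Y])=0.
$$
Thus $\omega_r=d\log\phi_r$, where $\phi_r>0$ is analytic in $(r,x)$, $\phi_r(x_0)=1$, and $\phi_0\equiv1$. Equation \eqref{B2} now says that
\begin{equation}\label{const}
c_r(Y)\phi_r/\phi_t\quad\text{is constant on $D$.}
\end{equation}
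In particular, $\kappa(Y):=c_0(Y)/\phi_t$ is a constant. Put $\tilde X=X/\phi_s$ and $\tilde Y=Y/\phi_t$. Then
\begin{equation}\label{homothety}
[\tilde X,\tilde Y]=\frac{[X,Y]-\omega_t(X)Y+\omega_s(Y)X}{\phi_s\phi_t}=\kappa(X)\tilde Y-\kappa(Y)\tilde X.
\end{equation}

\textit{Step 3: Affine coordinates.} Choose fields $Y_1,\dots,Y_n$ that form a frame, and put $\kappa_i=\kappa(Y_i)$. Vector fields of the form $b-\kappa y$ on $\R^n$ satisfy
$$
[b-\kappa y,\,b'-\kappa'y]=\kappa(b'-\kappa'y)-\kappa'(b-\kappa y).
$$
By \eqref{homothety} and (F1), there are analytic coordinates $y$, centered at $x_0$, in which $\tilde Y_i=e_i-\kappa_iy$. Here $e_1,\dots,e_n$ is the standard basis.

For any field $Y$, the difference $W=\tilde Y-(\tilde Y(0)-\kappa(Y)y)$ vanishes at $0$ and satisfies $[\tilde Y_i,W]=\kappa_iW$. By (F2), $W=0$.

Next, we have $c_r(Y_i)=c_0(Y_i)+Y_i\log\phi_r$. So \eqref{const} says that $\tilde Y_i\phi_r+\kappa_i\phi_r$ is constant. Every affine function of $y$ has this property too. Let $h$ be $\phi_r$ minus its first-order Taylor polynomial at $0$. Then $\tilde Y_ih+\kappa_ih$ is constant and vanishes at $0$, so it is zero. By (F2), $h=0$.

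Hence $\phi_r(y)=1+\langle a(r),y\rangle$ for an analytic function $a$. Taking $Y=g(t,\cdot,u)$, we find that the system reads
$$
y'=\big(1+\langle a(t),y\rangle\big)\big(b(t,u)-\kappa(t,u)y\big),
$$
with $b$ and $\kappa$ analytic.

\textit{Step 4: The recursive form.} Put $z=y/(1+\langle a(t),y\rangle)$. Differentiation gives
$$
z'=b(t,u)-\big(\langle a'(t),z\rangle+\kappa(t,u)+\langle a(t),b(t,u)\rangle\big)z.
$$
This is (c), with $\gamma=a'$ and $\varphi=\kappa+\langle a,b\rangle$.
\end{proof}

\begin{rem}
We do not classify the systems excluded by Assumption \ref{a5}(ii). Some exclusion is necessary, as the scalar system $x'=x^3+u$ shows. By comparison and connectedness, its attainable sets are the closed intervals between the solutions for $\min G(t)$ and $\max G(t)$. Repeated brackets of $\partial_t+x^3\partial_x$ with $\partial_x$ produce nonzero multiples of all the fields $x^{2j}\partial_x$. For a scalar system of the form (c), these brackets would be polynomials of degree at most two, and would span at most three dimensions at each date.
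\end{rem}

\subsection{Consequences}
Lyapunov's theorem concerns integrals with values in the additive group $\R^n$. Theorem \ref{main} determines the groups whose product integrals share its closedness conclusion.

\begin{cor}
Let $H$ be a Lie group of dimension at least three, with Lie algebra $\mathfrak h$. The left-invariant system $h'=hu$, $u\in\mathfrak h$, has property {\rm(a)} if and only if there is a linear form $\kappa$ such that $[u,v]=\kappa(u)v-\kappa(v)u$ for all $u,v\in\mathfrak h$.
\end{cor}

\begin{proof}
For necessity, take $u_0=0$ and evaluate \eqref{B1} at the identity, with $s=t=0$. For sufficiency, (F1) gives coordinates in which the system is $z'=u-\kappa(u)z$.
\end{proof}

\noindent
These Lie algebras are familiar from \cite{mi76}. If $\kappa=0$, the algebra is abelian and the product integrals are additive functionals. Otherwise it is the algebra of the maps $y\mapsto\beta y+b$ with $\beta>0$, and the product integrals are vectors of Uzawa functionals with a common discount factor.

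\begin{rem}
It is essential in \eqref{P} that the constraints carry the same discount factor as the cost. An Uzawa functional with an undiscounted budget corresponds to the system $r'=u_1$, $J'=e^ru_2$, $x'=u_3$. Here
$$
[\partial_r,\,e^r\partial_J+\partial_x]=e^r\partial_J,
$$
which violates \eqref{B1}. So some two-point constraint is not solvable.
\end{rem}

Finally, we return to the general discount function $F$ of \cite{sa17}. In this case existence can fail even with a free endpoint and no dependence on the state.

\begin{prop}\label{expo}
Let $F:\Omega\times\R\to(0,\infty)$ be of class $C^2$. The problem
$$
\min\int_\Omega L(t,x'(t))F\left(t,\int_0^tf(s,x'(s))ds\right)dt,\qquad x'(t)\in\{-1,1\},\quad x(0)=0,
$$
has a solution for all bounded measurable $L,f$ that vanish for large $t$ if and only if $F(t,r)=F(t,0)e^{\kappa r}$ for some constant $\kappa$.
\end{prop}

\begin{proof}
Sufficiency follows from Theorem \ref{lyap} with $E=\{0\}$.

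For necessity, put $\psi=\log F$ and suppose that $\psi_r$ is not constant. If $\psi_{rr}\not\equiv0$, choose $(t_2,\bar r)$ with $t_2>0$ at which $\psi_r\psi_{rr}\ne0$. If $\psi_{rr}\equiv0$, choose it so that $\psi_r\psi_{tr}\ne0$. For $t_1<t_2$ close to $t_2$, define on $[t_1,t_2]$
$$
b(t)=\pm(t_2-t),\qquad a(t)=\frac{b'(t)+b(t)\psi_t(t,\bar r)}{\psi_r(t,\bar r)}.
$$
Since $a(t_2)\ne0=b(t_2)$, we can choose the sign and $t_1$ so that
\begin{equation}\label{sign}
a\psi_{rr}-b\psi_{tr}>0\quad\text{for $t_1\le t<t_2$ and $|r-\bar r|\le t_2-t_1$.}
\end{equation}

On $[0,t_1)$, let $L=0$ and $f=\bar r/t_1$. On $[t_1,t_2]$, let $L=a+bx'$ and $f=x'$. Let both vanish after $t_2$. Put $r(t)=\int_0^tf\,ds$ and $\hat F(t,r)=\int_{\bar r}^rF(t,\rho)d\rho$. Integration by parts shows that the cost is
$$
\int_{t_1}^{t_2}W(t,r(t))dt,\qquad W=aF-b'\hat F-b\hat F_t.
$$
The function $W_r/F=a\psi_r-b'-b\psi_t$ vanishes at $r=\bar r$, and it is strictly increasing in $r$ by \eqref{sign}. So $\bar r$ is the unique minimizer of $W(t,\cdot)$ on the attainable range, for $t_1\le t<t_2$.

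Rapid alternation of the sign of $x'$ shows that the infimum of the cost is $\int_{t_1}^{t_2}W(t,\bar r)dt$. To attain it we would need $r\equiv\bar r$ on $[t_1,t_2]$, which is impossible because $|r'|=1$ a.e.\ there.
\end{proof}

\end{document}
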